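# Sign-Based Lazy Aggregation Meets Local Descent: A Cube-Root Upload Bound for Distributed Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deng, Sun, Liu, and Li proved that their sign-based, lazily aggregated method LE-SIGNGD converges at the rate $o(1/K)$ when the $M$ local losses are smooth and their gradients have nonnegative inner products. Their theorem guarantees no saving in uploads. The best upload bound known to us comes from variance reduction and is of order $\sqrt M$ per gradient step. Under the same two assumptions, we give a sign-based method that keeps the $o(1/K)$ rate almost surely and satisfies the dimension-free bound of gradient descent up to a factor of two. For balanced smoothness constants it makes $O((r\log 2r)^{1/3})$ expected uploads per step, where $r\le\min\{M,d\}$ bounds the rank of the local gradients and $d$ is the dimension. The main idea is that local descent by one random worker lowers the objective by enough to pay for the variance of a small gradient sample. We also prove a lower bound that matches our general upper bound, up to a logarithmic factor, for one family of smoothness constants at every rank. For balanced constants and large rank, the optimal cost remains open.

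**Key words:** distributed learning; lazy aggregation; sign compression; upload complexity

## 1 Introduction

Consider a server and $M$ workers that jointly solve

$$\min_{\omega\in\mathbb R^d} f(\omega),\qquad f(\omega):=\sum_{m=1}^M f_m(\omega).\tag{1}$$

The smooth, possibly nonconvex loss $f_m$ is held by worker $m$, and $f^*:=\inf f$ is finite. Let $z^0$ be the starting point and put $\Delta:=f(z^0)-f^*$. If $f$ is $L$-smooth, Gradient Descent (GD) satisfies $\sum_k\|\nabla f(\omega^k)\|^2\le 2L\Delta$, but each step takes $M$ worker-to-server messages, called *uploads*.

LE-SIGNGD [1] shortens the uploads by sign compression with error feedback and skips some of them by a lazy rule. Its main guarantee [1, Theorem 2] is

$$\min_{k\le K}\|\nabla f(\omega^k)\|^2=o(1/K),$$

together with the same rate for the squared step lengths. It assumes smoothness and $\langle\nabla f_i,\nabla f_j\rangle\ge0$ for all $i,j$. We ask how few uploads suffice for this conclusion under these assumptions. As in [1], only uplink communication is charged.

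### 1.1 Related work

**Communication bits.** Error feedback makes the scaled sign compressor convergent [2]. EF21 [3, 4] attains an $O(1/(\delta K))$ rate for $\delta$-contractive compressors under smoothness alone. For the scaled sign, $\delta$ can be as small as $1/d$. A random rotation makes $\delta$ constant and gives an unbiased sign estimator, as in DRIVE [5]. Repeated compression of a residual is used in [6]. MARINA [7] and the recent sign-based methods of [8] compress gradient differences. We use the last three devices below.

**Communication rounds.** Lazy aggregation originates with LAG [9]. CLAG [10] combines it with compression at an $O(1/K)$ rate, but its analysis does not bound how often workers stay silent. The recursive estimator of SARAH [11], as used in SPIDER, PAGE, and FedPAGE [12–14], reduces the cost to order $\sqrt M$ uploads per step. Peng, Tang, and Jia [15] recently showed that this order is optimal for the number of component-gradient queries on general individually smooth sums.

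The inner-product assumption of [1] is the case of zero *gradient confusion* in [16], where it is used to analyze Stochastic Gradient Descent (SGD). It implies the strong growth condition with constant $M$, under which the bound for SGD is of order $M$ uploads per GD step [17]. Selecting workers by the norms of their updates is studied in [18], and passing a model between workers for local training in [19]. Local steps are known to help under Hessian similarity [20], which we do not assume.

**Table 1.** Uploads needed to reach $\mathbb E\|\nabla f\|^2\le\epsilon^2$ when every $f_m$ is $(L/M)$-smooth. Here $\mathcal N=L\Delta/\epsilon^2$ and $r\le\min\{M,d\}$.

| Method | Uses the inner-product assumption | Uploads |
|---|---|---|
| GD | no | $O(M\mathcal N)$ |
| EF21, CLAG [3, 4, 10] | no | $O(M\mathcal N/\delta)$ |
| SPIDER, PAGE [12–14] | no | $O(M+\sqrt M\,\mathcal N)$ |
| SGD [17] | yes | $O(M\mathcal N)$ |
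| LE-SIGNGD [1] | yes | $\Omega(M\mathcal N)$ in the worst case (Proposition 2) |
| This paper | yes | $O\big((r\log 2r)^{2/3}+(r\log 2r)^{1/3}\mathcal N\big)$ |

### 1.2 Our contribution

(1) We show that local descent by one random worker lowers $f$ in proportion to $(\sum_m\|\nabla f_m\|)^2/r$ in expectation. Reporting the result takes $O(\log 2r)$ sign vectors (Lemmas 3 and 4).

(2) From this step we build a new method, RL-SIGNGD. It attains the rates of [1, Theorem 2] almost surely, with explicit constants and the upload bound in Table 1 (Theorem 1 and Corollary 1). Up to logarithms, the factor $\sqrt M$ becomes $\min\{M,d\}^{1/3}$. We also weaken the inner-product assumption (Proposition 1).

(3) We prove a lower bound for randomized protocols with local steps and arbitrary messages (Theorem 2). We also give instances on which LE-SIGNGD needs a factor of order $M$ more uploads than our method (Proposition 2).

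**Notation:** $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$ are the Euclidean, $\ell_1$, and Frobenius norms, and $t_+=\max\{t,0\}$. We write

$$S(x):=\sum_{m=1}^M\|\nabla f_m(x)\|.$$

Each upload of our method contains at most $d$ sign bits and one scalar, which is the format of [1]. Several messages from one worker count as several uploads.

## 2 Local Descent with Sign Messages

### 2.1 Algorithm development

Let $L_m>0$ be a smoothness constant of $f_m$, and put $\bar L:=\sum_mL_m$ and $p_m:=L_m/\bar L$. Let $\Lambda$ satisfy

$$\sum_m\|\nabla f_m(x)-\nabla f_m(y)\|\le\Lambda\|x-y\|\quad\text{for all }x,y.\tag{2}$$

Let $r\ge1$ bound the dimension of $\operatorname{span}\{\nabla f_1(x),\dots,\nabla f_M(x)\}$ at every $x$. These are not extra assumptions, because $\Lambda=\bar L$ and $r=\min\{M,d\}$ are always valid. Since (2) makes $f$ $\Lambda$-smooth, we take $L\le\Lambda\le\bar L$.

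Every sign message uses a fresh Haar-distributed orthogonal matrix $R$, drawn from randomness shared with the server. Let $\mu_d:=\mathbb E\|u\|_1$ for a uniformly random unit vector $u$. We need three operations.

**Compression.** The rotated scaled sign is
$$\mathcal C(v):=\frac{\|Rv\|_1}{d}R^{\mathsf T}\operatorname{sign}(Rv).$$

**Lazy sum.** Suppose that worker $m$ holds $v_m$ and the server announces a threshold $\theta>0$. Each worker independently draws a Poisson number with mean $\|v_m\|/\theta$. It uploads that many vectors $\operatorname{sign}(Rv_m)$, each with its own $R$. The server forms

$$\operatorname{LS}(\{v_m\};\theta):=\frac{\theta}{\mu_d}\sum_{\text{uploads}}R^{\mathsf T}\operatorname{sign}(Rv_m).$$

A worker with $\|v_m\|\ll\theta$ is usually silent. If all $v_m$ vanish, the result is zero, and we then allow $\theta=0$.

**Probe.** This operation estimates $S(x)$. Fix any positive $G\ge S(z^0)$, so that $B:=G+\Lambda\|x-z^0\|\ge S(x)$. For $i=0,1,\dots$, the server announces $\theta_i=2^{-i}B$, and worker $m$ sends an independent Poisson number of one-bit messages with mean $\|\nabla f_m(x)\|/\theta_i$. At the first level with at least two messages, the probe returns $\hat S=\theta_i$.

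A loose $G$ costs only logarithmically many extra scalar broadcasts, and it appears in none of our bounds. If $S(x)=0$, then $x$ is stationary and nobody ever answers. In that case we regard all later iterates as equal to $x$ and all later estimates as zero.

Algorithm 1 lets one worker descend on its own loss and report its displacement. We call this a *relay step*. Set $J:=\lceil\log_2(128r)\rceil\ge7$.

> **Algorithm 1: Relay step from $x$**
>
> 1. Run the probe at $x$ to obtain $\hat S$.
> 2. Independently select worker $m$ with probability $p_m$. Set $H=\lceil L/L_m\rceil$ and $\eta=1/(2H)$.
> 3. Starting from $y_0=x$, this worker computes $y_{h+1}=y_h-\eta\nabla f_m(y_h)/L_m$ for $h=0,\dots,H-1$.
> 4. It sets $e^0=y_H-x$. For $j=0,\dots,J-1$, it uploads $\mathcal C(e^j)$ and sets $e^{j+1}=e^j-\mathcal C(e^j)$.
> 5. With only this worker taking part in the lazy sum, the server returns
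> $$x^+=x+\sum_{j<J}\mathcal C(e^j)+\operatorname{LS}\big(\{e^J\};\,2^{-J/2}\hat S/\bar L\big).$$

Error feedback in line 4 makes the residual small. Line 5 makes the remaining error unbiased.

### 2.2 Theoretical guarantee

The following are Assumptions 1 and 3 of [1]. All proofs are in the Appendix.

**Assumption 1 (smoothness).** Each $\nabla f_m$ is $L_m$-Lipschitz, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (nonnegative inner products).** $\langle\nabla f_i(x),\nabla f_j(x)\rangle\ge0$ for all $i$, $j$, and $x$.

**Lemma 1 (sign messages).** For every $v$, $\mathbb E\|v-\mathcal C(v)\|^2\le\|v\|^2/2$. The lazy sum $Y=\operatorname{LS}(\{v_m\};\theta)$ makes $\sum_m\|v_m\|/\theta$ expected uploads and satisfies

$$\mathbb EY=\sum_mv_m,\qquad \mathbb E\Big\|Y-\sum_mv_m\Big\|^2\le2\theta\sum_m\|v_m\|.$$

**Lemma 2 (probe).** If $S=S(x)>0$, the probe stops almost surely and makes at most $17$ expected uploads. Moreover, $\mathbb E\hat S\le2S$ and $\mathbb E[S/\hat S]\le17$.

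The next lemma is the central estimate.

**Lemma 3 (local descent).** Under Assumptions 1 and 2, the point $y_H$ in Algorithm 1 satisfies

$$\mathbb Ef(y_H)\le f(x)-\frac{3S(x)^2}{64\,r\bar L}.\tag{3}$$

**Lemma 4 (relay descent).** Under Assumptions 1 and 2, a relay step makes at most $6J$ expected uploads, and

$$\mathbb Ef(x^+)\le f(x)-\frac{S(x)^2}{32\,r\bar L}.\tag{4}$$

**Remark 1.** The analysis in [1] uses Assumption 2 only through $\sum_m\|\nabla f_m\|^2\le\|\nabla f\|^2$ at the iterates. Lemma 3 uses it along a whole local trajectory. The decrease in (4) is proportional to $S^2$, which also controls the variance of a lazy sum. Relay steps therefore make the most guaranteed progress where the gradient is most costly to sample.

## 3 Relayed and Lazily Aggregated SIGNGD

### 3.1 The algorithm

Each epoch begins with a random number of relay steps, of mean $n$. The server then estimates the gradient from about $b$ sign vectors and takes $T$ gradient steps. During these steps it updates the estimate by the SARAH recursion [11], using lazy sums. As in [1, 9], the threshold scales with the movement of the parameter.

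The initial estimation error persists for the whole epoch and costs about $TS^2/(Lb)$ in objective value. The relay steps gain about $nS^2/(r\bar L)$. Making their number geometric, a device borrowed from [21], lets us express both quantities at the same point. We then choose the parameters so that they cancel:

$$\Gamma:=(rJ\bar L\Lambda^2)^{1/3},\qquad T:=\Big\lceil\frac{\Gamma L}{\Lambda^2}\Big\rceil,\qquad\gamma:=\frac1{2L},$$

$$b:=\sqrt{\frac{32\,rJT\bar L}{L}},\qquad n:=\frac bJ,\qquad\beta:=\frac{L^2}{2\Lambda T}.\tag{5}$$

None of these depends on the target accuracy or on the number of iterations.

> **Algorithm 2: RL-SIGNGD**
>
> For $t=0,1,\dots$:
>
> 1. Draw $N$ with $\Pr(N=i)=\frac1{n+1}\big(\frac n{n+1}\big)^i$ for $i\ge0$. Apply $N$ successive relay steps to $z^t$, and call the result $\omega^{tT}$.
> 2. Run a fresh probe at $\omega^{tT}$ to obtain $\hat S$. Set $g^{tT}=\operatorname{LS}(\{\nabla f_m(\omega^{tT})\};\hat S/b)$.
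> 3. For $k=tT+1,\dots,tT+T-1$, set $\omega^k=\omega^{k-1}-\gamma g^{k-1}$ and
> $$g^k=g^{k-1}+\operatorname{LS}\big(\{\nabla f_m(\omega^k)-\nabla f_m(\omega^{k-1})\};\ \beta\|\omega^k-\omega^{k-1}\|\big).$$
> 4. Set $z^{t+1}=\omega^{tT+T-1}-\gamma g^{tT+T-1}$.

### 3.2 Convergence analysis

**Lemma 5 (epoch descent).** Under Assumptions 1 and 2,

$$\mathbb Ef(z^{t+1})\le\mathbb Ef(z^t)-\frac1{4L}\sum_{k=tT}^{tT+T-1}\mathbb E\Big[\|\nabla f(\omega^k)\|^2+\frac14\|g^k\|^2\Big].\tag{6}$$

**Theorem 1.** Under Assumptions 1 and 2, RL-SIGNGD has the following properties.

(a) Its iterates satisfy
$$\sum_{k=0}^\infty\mathbb E\Big[\|\nabla f(\omega^k)\|^2+\frac14\|g^k\|^2\Big]\le4L\Delta.$$
In particular, almost surely,
$$\min_{k\le K}\|\nabla f(\omega^k)\|^2=o(1/K),\qquad\min_{k\le K}\|\gamma g^k\|^2=o(1/K).$$

(b) If $K$ is a multiple of $T$, the expected number of uploads in the first $K$ iterations, including all relay steps and probes, is at most
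$$144\,K\,\frac{(rJ\bar L\Lambda^2)^{1/3}}{L}.$$

**Corollary 1.** Let $0<\epsilon^2\le2L\Delta$ and $K=T\lceil4L\Delta/(T\epsilon^2)\rceil$. Under the same assumptions, a uniformly chosen $\hat\omega\in\{\omega^0,\dots,\omega^{K-1}\}$ satisfies $\mathbb E\|\nabla f(\hat\omega)\|^2\le\epsilon^2$. The expected number of uploads is

$$O\left(\Big(\frac{rJ\bar L}{\Lambda}\Big)^{2/3}+(rJ\bar L\Lambda^2)^{1/3}\frac{\Delta}{\epsilon^2}\right).\tag{7}$$

With the always valid choices $\Lambda=\bar L$ and $r=\min\{M,d\}$, this is

$$O\left((r\log 2r)^{2/3}+(r\log 2r)^{1/3}\frac{\bar L\Delta}{\epsilon^2}\right).$$

If $\epsilon^2>2L\Delta$, the starting point already has gradient norm at most $\epsilon$.

**Remark 2.** The comparison with PAGE also holds under mean-squared smoothness. Suppose that, for some positive probability vector $w$,
$$\sum_m\frac{\|\nabla f_m(x)-\nabla f_m(y)\|^2}{w_m}\le L_+^2\|x-y\|^2.$$
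The bound for PAGE is then $O(M+\sqrt M L_+\Delta/\epsilon^2)$. We may take $L_m\le\sqrt{w_m}L_+$, so $\bar L\le\sqrt ML_+$. By Cauchy–Schwarz we may also take $\Lambda=\min\{L_+,\bar L\}$. Hence, up to logarithms, (7) never exceeds the PAGE bound, and its leading term is smaller by a factor of at least $M^{1/6}$ when $L_+\asymp\bar L$.

**Remark 3.** The saving concerns uploads. A relay step takes at most $M+1$ local descent steps in expectation, and a probe makes every worker evaluate its gradient. The method may therefore use more computation, broadcasts, and sequential exchanges than GD.

Assumption 2 enters only through Lemma 3, and it can be relaxed.

**Proposition 1.** Let Assumption 1 hold.

(a) Suppose that $\langle\nabla f_m,\nabla f\rangle\ge\kappa\|\nabla f_m\|^2$ everywhere, for all $m$ and some $\kappa\in(0,M]$. Then Theorem 1 and Corollary 1 hold with $r:=M/\kappa$ and $H:=\lceil L/(\kappa L_m)\rceil$. Assumption 2 implies this condition with $\kappa=1$.

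(b) Suppose instead that $\langle\nabla f_i,\nabla f_j\rangle\ge-\zeta^2p_ip_j$ everywhere, for all $i,j$. Then Theorem 1(b) holds and, for every multiple $K$ of $T$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(\omega^k)\|^2\le\frac{4L\Delta}K+\frac{4\Gamma}{\bar L}\zeta^2.$$

## 4 Lower Bounds

A *$(Q,\rho)$-protocol* runs for $Q$ rounds. In each round, every worker queries the value and gradient of its own loss at one point of norm at most $\rho$. It then stays silent or uploads an arbitrary message. Its actions may depend on shared randomness, on its own answers, and on the public record of all earlier uploads and silences. At the end, the server uses the record and the randomness to output a point of norm at most $\rho$.

Rounds without uploads model local steps. The budgets $Q$ and $\rho$ are arbitrary and affect only the dimension of the hard instances.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $2\le r\le M$ be integers, let $L\Delta/\epsilon^2\ge1/c$, and put

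$$q=\lfloor r/2\rfloor,\qquad\Lambda=\sqrt q\,L,\qquad\bar L=qL.$$

For every $Q$ and $\rho$, and all sufficiently large $d$, there is a family of instances satisfying Assumptions 1 and 2 with these constants, rank at most $r$, and $f(0)-f^*\le\Delta$. Any $(Q,\rho)$-protocol that outputs a point with $\|\nabla f\|\le\epsilon$ with probability at least $1/2$ on every member makes, on some member, at least

$$c\,(r\bar L\Lambda^2)^{1/3}\frac\Delta{\epsilon^2}$$

expected uploads.

For these constants, Theorem 2 matches the leading term of (7) up to a factor $O(J^{1/3})$. It does not give optimality for all constants. When $L=\Lambda=\bar L$, it yields only $\Omega(L\Delta/\epsilon^2)$, through the case $q=1$.

**Proposition 2.** For every $M$ and all sufficiently large $L\Delta/\epsilon^2$, there is an instance satisfying Assumptions 1 and 2 with $r=1$, $L=\Lambda=\bar L$, and $f(0)-f^*\le\Delta$, on which LE-SIGNGD makes $\Omega(ML\Delta/\epsilon^2)$ uploads before reaching $\|\nabla f\|\le\epsilon$. This holds for every step size and all trigger weights, with the convention $\operatorname{sign}(0)=0$.

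On this instance, Corollary 1 with $r=1$ gives $O(L\Delta/\epsilon^2)$ uploads.

## 5 Conclusion

Under the assumptions of [1], sign messages attain the rate of GD with an upload cost that grows, up to logarithms, as the cube root of $\min\{M,d\}$. The gain comes from replacing full gradient refreshes by local descent and a small sample. For $L=\Lambda=\bar L$, a gap of $(r\log 2r)^{1/3}$ remains between the leading terms of our upper and lower bounds.

## Appendix

### Proof of Lemma 1

For a standard Gaussian vector $\xi\in\mathbb R^d$,
$$d\sqrt{2/\pi}=\mathbb E\|\xi\|_1=\mu_d\,\mathbb E\|\xi\|\le\mu_d\sqrt d.$$
Thus $\mu_d^2\ge d/2$.

For $v\ne0$, the vector $Rv/\|v\|$ is uniform on the sphere and almost surely has no zero coordinate. Expanding the square gives $\|v-\mathcal C(v)\|^2=\|v\|^2-\|Rv\|_1^2/d$. By Jensen's inequality, $\mathbb E\|Rv\|_1^2\ge\mu_d^2\|v\|^2$. This proves the first claim.

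Let $X=R^{\mathsf T}\operatorname{sign}(Rv)/\mu_d$. Its law is invariant under the orthogonal maps that fix $v$, so $\mathbb EX$ is parallel to $v$. Since $\mathbb E\langle X,v\rangle=\|v\|$, we have $\mathbb EX=v/\|v\|$. Also $\|X\|^2=d/\mu_d^2\le2$.

A sum of a Poisson$(\lambda)$ number of independent copies of $\theta X$ has mean $\lambda\theta\,\mathbb EX$ and total variance $\lambda\theta^2\mathbb E\|X\|^2$. Take $\lambda=\|v_m\|/\theta$ and sum over the independent workers. ∎

### Proof of Lemma 2

The message counts $Z_i$ at the different levels are independent Poisson variables with means $\lambda_i=2^iS/B$, and $\lambda_0\le1$. Let $I$ be the stopping level, so that $S/\hat S=\lambda_I$. For $i\ge1$,
$$\Pr(I\ge i)\le\Pr(Z_{i-1}\le1)=(1+\lambda_i/2)e^{-\lambda_i/2}.$$
In particular, $I$ is finite almost surely.

The event $\{I\ge i\}$ is independent of $Z_i$. Hence the expected number of uploads equals $\sum_i\lambda_i\Pr(I\ge i)$, and this sum also bounds $\mathbb E\lambda_I$. The terms with $\lambda_i\le8$ contribute at most $16$. The function $\psi(\lambda)=\lambda(1+\lambda/2)e^{-\lambda/2}$ decreases on $[8,\infty)$, so the other terms contribute at most $\sum_{j\ge0}\psi(8\cdot2^j)<1$.

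Finally, $\Pr(I=i)\le\Pr(Z_i\ge2)\le\lambda_i^2/2$. Therefore
$$\mathbb E[\hat S/S]=\mathbb E[1/\lambda_I]\le1+\sum_{i:\lambda_i\le1}\lambda_i/2\le2.\qquad∎$$

### Proof of Lemma 3

Put $a_j:=\nabla f_j/L_j$, which is $1$-Lipschitz. Write
$$\alpha_j:=\|a_j(x)\|,\qquad c_{jm}:=\langle a_j(x),a_m(x)\rangle\in[0,\alpha_j\alpha_m].$$
If $\alpha_m=0$, the selected worker does not move. So fix $m$ with $\alpha_m>0$, and let $t_h=h\eta\le1/2$.

*The local trajectory.* Since $y_{h+1}=y_h-\eta a_m(y_h)$, we have $\|a_m(y_{h+1})\|\le(1+\eta)\|a_m(y_h)\|$. Hence

$$\|a_m(y_h)\|\le e^{1/2}\alpha_m\le2\alpha_m,\qquad\|y_h-x\|\le2t_h\alpha_m\le\alpha_m.\tag{8}$$

With $A_{jm}:=4\alpha_m(\alpha_m+\alpha_j)$, it follows that
$$\langle a_j(y_h),a_m(y_h)\rangle\ge c_{jm}-\|y_h-x\|(2\alpha_m+\alpha_j)\ge c_{jm}-A_{jm}t_h.$$
By Assumption 2 at $y_h$, the left side is also nonnegative. The function $t\mapsto(c_{jm}-A_{jm}t)_+$ is nonincreasing and vanishes for $t\ge1/4$. Comparing its left Riemann sum with its integral gives

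$$\eta\sum_{h<H}\langle a_j(y_h),a_m(y_h)\rangle\ge\int_0^{1/2}(c_{jm}-A_{jm}t)_+\,dt=\frac{c_{jm}^2}{8\alpha_m(\alpha_m+\alpha_j)}.\tag{9}$$

*Descent of $f$.* Let
$$W_h:=\langle\nabla f(y_h),a_m(y_h)\rangle=\sum_jL_j\langle a_j(y_h),a_m(y_h)\rangle.$$
Assumption 2 gives $W_h\ge L_m\|a_m(y_h)\|^2$. Since $L\eta\le L_m/2$, smoothness yields

$$f(y_{h+1})\le f(y_h)-\eta W_h+\frac{L\eta^2}2\|a_m(y_h)\|^2\le f(y_h)-\frac34\eta W_h.\tag{10}$$

Sum over $h$, apply (9), and average over $m$. With the sums restricted to $\alpha_j,\alpha_m>0$, we obtain

$$f(x)-\mathbb Ef(y_H)\ge\frac{3\bar L}{32}\sum_{j,m}\frac{p_jp_mc_{jm}^2}{\alpha_m(\alpha_m+\alpha_j)}=\frac{3\bar L}{64}\sum_{j,m}\frac{p_jp_mc_{jm}^2}{\alpha_j\alpha_m}.\tag{11}$$

The equality follows by averaging the $(j,m)$ and $(m,j)$ terms.

*The rank bound.* We finish with the trace argument behind Welch's bound [22]. The last sum in (11) equals $\|P\|_F^2$, where
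$$P:=\sum_{m:\alpha_m>0}\frac{p_m}{\alpha_m}a_m(x)a_m(x)^{\mathsf T}.$$
This matrix is positive semidefinite and has rank at most $r$. Its trace is $\sum_mp_m\alpha_m=S(x)/\bar L$. Cauchy–Schwarz on its eigenvalues gives $\|P\|_F^2\ge S(x)^2/(r\bar L^2)$, which proves (3). ∎

### Proof of Lemma 4

Write $S=S(x)$, which we may assume is positive, and $\theta=2^{-J/2}\hat S/\bar L$. By Lemma 1, Jensen's inequality, and (8),
$$\mathbb E\|e^J\|\le2^{-J/2}\sum_mp_m\alpha_m=2^{-J/2}S/\bar L.$$
The threshold $\theta$ is independent of $e^J$.

Since $\sum_{j<J}\mathcal C(e^j)=e^0-e^J$, we have $x^+-y_H=\operatorname{LS}(\{e^J\};\theta)-e^J$. This has mean zero given everything before line 5. Lemmas 1 and 2 give
$$\mathbb E\|x^+-y_H\|^2\le2\,\mathbb E\theta\;\mathbb E\|e^J\|\le4\cdot2^{-J}S^2/\bar L^2.$$
Using smoothness, $L\le\bar L$, and $2^J\ge128r$, we get
$$\mathbb Ef(x^+)\le\mathbb Ef(y_H)+\frac L2\,\mathbb E\|x^+-y_H\|^2\le\mathbb Ef(y_H)+\frac{S^2}{64\,r\bar L}.$$
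Together with (3), this proves (4).

Line 1 makes at most $17$ expected uploads, and line 4 makes $J$. Line 5 makes $\mathbb E[\|e^J\|/\theta]\le\mathbb E[S/\hat S]\le17$ in expectation. The total is at most $J+34\le6J$. ∎

### Proof of Lemma 5

Condition on $z^t$, and renumber the iterations of the epoch as $k=0,\dots,T-1$.

*Relay steps.* Let $x_0=z^t,x_1,x_2,\dots$ be an infinite sequence of relay steps, independent of $N$, so that $\omega^0=x_N$. Lemma 4 gives, for every $l$,
$$\mathbb Ef(x_l)\le f(z^t)-\frac1{32r\bar L}\sum_{i<l}\mathbb ES(x_i)^2.$$
Average over the law of $N$. Since $\Pr(N>i)=n\Pr(N=i)$,

$$\mathbb Ef(\omega^0)\le f(z^t)-\frac n{32r\bar L}\,\mathbb ES(\omega^0)^2=f(z^t)-\frac T{Lb}\,\mathbb ES(\omega^0)^2.\tag{12}$$

The equality uses $nb=32rT\bar L/L$. Because $f\ge f^*$, (12) shows that $\mathbb ES(\omega^0)^2$ is finite. The second moments below are then finite by induction on $k$.

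*Estimation error.* Let $\delta^k:=g^k-\nabla f(\omega^k)$. Lemmas 1 and 2 give
$$\mathbb E\|\delta^0\|^2\le\frac4b\,\mathbb ES(\omega^0)^2.$$
For $k\ge1$, the increment $\delta^k-\delta^{k-1}$ has conditional mean zero. By Lemma 1 and (2), its conditional second moment is at most
$$2\beta\Lambda\|\omega^k-\omega^{k-1}\|^2=\frac{\|g^{k-1}\|^2}{4T}.$$
Martingale increments are orthogonal, so

$$\sum_{k<T}\mathbb E\|\delta^k\|^2\le\frac{4T}b\,\mathbb ES(\omega^0)^2+\frac14\sum_{k<T}\mathbb E\|g^k\|^2.\tag{13}$$

*Gradient steps.* Smoothness, the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, and $\gamma=1/(2L)$ give
$$f(\omega^k-\gamma g^k)\le f(\omega^k)-\frac1{4L}\Big(\|\nabla f(\omega^k)\|^2+\frac12\|g^k\|^2-\|\delta^k\|^2\Big).$$
Sum over $k$ and apply (13):
$$\mathbb Ef(z^{t+1})\le\mathbb Ef(\omega^0)+\frac T{Lb}\,\mathbb ES(\omega^0)^2-\frac1{4L}\sum_{k<T}\mathbb E\Big[\|\nabla f(\omega^k)\|^2+\frac14\|g^k\|^2\Big].$$
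By (12), the first two terms on the right add up to at most $f(z^t)$. Taking the expectation over $z^t$ proves (6). ∎

### Proof of Theorem 1

(a) Sum (6) over $t$ and use $f\ge f^*$. The resulting series has finite expectation, so it converges almost surely. Every summable nonnegative sequence $(s_k)$ satisfies
$$K\min_{k\le K}s_k\le2\sum_{k\ge K/2}s_k\longrightarrow0,$$
which gives both rates.

(b) We count the expected uploads in one epoch.

- Line 1 makes at most $6Jn=6b$, by Lemma 4.
- Line 2 makes at most $17+17b\le19b$, by Lemmas 1 and 2 and $b\ge\sqrt{224}$.
- Each iteration of line 3 makes at most $\Lambda/\beta=2T\Lambda^2/L^2$, by Lemma 1 and (2).

Since $rJ\bar L=\Gamma^3/\Lambda^2$ and $T-1\le\Gamma L/\Lambda^2\le T$,

$$\frac bT=\sqrt{\frac{32\,\Gamma^3}{\Lambda^2LT}}\le\sqrt{32}\,\frac\Gamma L,\qquad\frac{2(T-1)\Lambda^2}{L^2}\le\frac{2\Gamma}L.\tag{14}$$

An epoch therefore makes at most $(25\sqrt{32}+2)T\Gamma/L\le144\,T\Gamma/L$ expected uploads. ∎

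### Proof of Corollary 1

Theorem 1(a) gives $\mathbb E\|\nabla f(\hat\omega)\|^2\le4L\Delta/K\le\epsilon^2$. Also,
$$K\le T+\frac{4L\Delta}{\epsilon^2}\le\frac{\Gamma L}{\Lambda^2}+\frac{6L\Delta}{\epsilon^2}.$$
By Theorem 1(b), the expected number of uploads is at most $144(\Gamma^2/\Lambda^2+6\Gamma\Delta/\epsilon^2)$. This is (7). ∎

### Proof of Proposition 1

We use the notation of the proof of Lemma 3. The bounds (8) need only Assumption 1.

(a) Now $W_h\ge\kappa L_m\|a_m(y_h)\|^2$ and $L\eta\le\kappa L_m/2$, so (10) still holds. Moreover, $\|a_m(y_h)\|\ge(1-\eta)^h\alpha_m\ge\alpha_m/2$. Hence
$$f(x)-\mathbb Ef(y_H)\ge\frac{3\kappa}{32}\sum_mp_mL_m\alpha_m^2=\frac{3\kappa}{32\bar L}\sum_m\|\nabla f_m(x)\|^2\ge\frac{3\kappa S(x)^2}{32M\bar L}.$$
This implies (3) with $r=M/\kappa\ge1$. The remaining proofs are unchanged.

(b) Put $\nu=\zeta^2/\bar L^2$, so that $\langle a_j,a_m\rangle+\nu\ge0$ everywhere. Then (9) holds with $\nu$ added to each inner product and with $(c_{jm})_+$ in place of $c_{jm}$. Also $W_h+\bar L\nu\ge L_m\|a_m(y_h)\|^2$, so (10) becomes
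$$f(y_{h+1})\le f(y_h)-\tfrac34\eta(W_h+\bar L\nu)+\eta\bar L\nu.$$
If $c_{jm}<0$, then $c_{jm}^2/(\alpha_j\alpha_m)\le|c_{jm}|\le\nu$. Restoring these terms in (11) costs at most $3\bar L\nu/64$.

Thus the right sides of (3) and (4) increase by at most $(1/2+3/64)\bar L\nu\le\bar L\nu$. The right sides of (12) and (6) increase by at most $n\bar L\nu$. By (14) and $J\ge7$, we have $n/T\le\Gamma/L$. Summing over the epochs gives the claim. The upload count does not use Assumption 2. ∎

### Proof of Theorem 2

We combine the chain and the random embedding of Carmon et al. [23], the odd–even split of Arjevani and Shamir [24], and orthogonal blocks as in [12].

*The chain.* Define
$$\Psi(s)=\begin{cases}0,&s\le1/2,\\ \exp\big(1-(2s-1)^{-2}\big),&s>1/2,\end{cases}\qquad\Phi(s)=\sqrt e\int_{-\infty}^se^{-u^2/2}\,du.$$
For $v\in\mathbb R^D$, set $v_0=1$ and define the links
$$\phi_j(v)=\Psi(-v_{j-1})\Phi(-v_j)-\Psi(v_{j-1})\Phi(v_j),\qquad j=1,\dots,D.$$
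Let $F^{\rm odd}$ and $F^{\rm even}$ be their sums over odd and even $j$, and let $F=F^{\rm odd}+F^{\rm even}$. Both $\Psi$ and $\Phi$ are smooth, nonnegative, nondecreasing, and bounded, with bounded first and second derivatives. We use five consequences.

1. Every partial derivative of every link is nonpositive.
2. If $|v_{j-1}|\le1/2$, then $\phi_j$ and its gradient vanish at $v$.
3. $F^{\rm odd}$ and $F^{\rm even}$ are $\ell_0$-smooth for an absolute constant $\ell_0$, because links of equal parity involve disjoint coordinates.
4. $F(0)-\inf F\le12D$, because $F(0)<0$ and $|\phi_j|\le e\sqrt{2\pi e}<12$.
5. If $|v_D|<1$, then $\|\nabla F(v)\|>1$. Indeed, for the first $j$ with $|v_j|<1$, we have $\partial_jF\le-\Psi(|v_{j-1}|)\Phi'(v_j)<-1$.

*The instances.* Put
$$\sigma=\frac L{2\ell_0},\qquad\lambda=\frac\epsilon\sigma\sqrt{\frac2q},\qquad D=\Big\lfloor\frac{L\Delta}{48\ell_0\epsilon^2}\Big\rfloor.$$
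For small enough $c$ we have $D\ge1$. Let $U=(U_1,\dots,U_q)$ be a uniformly random $d\times qD$ matrix with orthonormal columns, where each block $U_i$ has $D$ columns.

Split the workers into $2q$ nonempty groups, one odd and one even for each block $i$. The odd group shares the function $\sigma\lambda^2F^{\rm odd}(U_i^{\mathsf T}x/\lambda)$ equally among its members. The even group does the same with $F^{\rm even}$.

Gradients from different blocks are orthogonal. Gradients from the same block have nonnegative inner products, by property 1. So Assumption 2 holds, and the rank is at most $2q\le r$.

Each group's function is $(L/2)$-smooth, so $f$ is $L$-smooth and $\bar L=qL$. The left side of (2) is at most
$$L\sum_i\|U_i^{\mathsf T}(x-y)\|\le\sqrt q\,L\|x-y\|.$$
Finally, $f(0)-f^*\le12Dq\sigma\lambda^2\le\Delta$.

*Idealized runs.* We may assume that an upload contains all of the sender's answers so far, since any other message can be computed from these, the record, and the shared randomness.

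Fix a pattern $\Pi\in\{0,1\}^{M\times Q}$ that specifies who uploads in each round. In a given round, let $s_i$ be the number of earlier rounds in which $\Pi$ has an upload from block $i$. The *level* of a worker in block $i$ is whichever of $s_i$ and $s_i+1$ has the parity of its group. Levels never decrease. In the idealized run for $\Pi$, uploads follow $\Pi$, and each query is answered using only the links up to the worker's level.

By induction on the rounds, the public record depends on $U_i$ only through its first $s_i$ columns. Likewise, the queries and answers of a worker in block $i$ depend on $U_i$ only through the columns up to its level.

Condition on those columns, on the other blocks, and on the shared randomness. The query $x$ is then fixed, while any later column $u$ of $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-qD$. By Chebyshev's inequality,
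$$\Pr\big(|\langle u,x\rangle|>\lambda/2\big)\le\frac{4\rho^2}{\lambda^2(d-qD)}.$$
The same bound holds for the output and every column of $U_i$ beyond the final value of $s_i$. Over all patterns, there are at most $2^{MQ}(MQ+q)D$ such events. For large $d$, with probability at least $3/4$ none of them occurs.

*The real run.* Suppose that none of these events occurs. A link held by a worker and lying above its level exceeds that level by at least two. By property 2, every idealized answer therefore equals the true answer. By induction on the rounds, the real run coincides with the idealized run for its own upload pattern.

If this run has fewer than $qD/2$ uploads, more than $q/2$ blocks end with $s_i<D$. In each of them, the last coordinate of $U_i^{\mathsf T}x/\lambda$ at the output $x$ has absolute value at most $1/2$. By property 5 and orthogonality,
$$\|\nabla f(x)\|^2>\frac q2\,\sigma^2\lambda^2=\epsilon^2.$$

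A protocol that succeeds with probability at least $1/2$ must therefore make at least $qD/2$ uploads with probability at least $1/4$. For some $U$, its expected number of uploads is at least $qD/8$. Since $(r\bar L\Lambda^2)^{1/3}\le3^{1/3}qL$, the theorem follows. ∎

### Proof of Proposition 2

Take the function $f$ above with $q=1$, $d=D$, and $U$ the identity, and let $f_m=f/M$. Assumption 2 holds, $r=1$, and $L=\Lambda=\bar L$.

LE-SIGNGD starts with zero parameter, zero residuals, and zero stored gradients. The workers always have identical states, so in each iteration either all of them upload or none does.

After $j$ iterations with uploads, the parameter, the residuals, and the stored gradients are supported on the first $j$ coordinates. This follows by induction: by property 2 a gradient adds at most one coordinate to the support, and the scaled sign preserves supports. By property 5, $\|\nabla f\|>\sigma\lambda>\epsilon$ while $j<D$. Hence at least $MD$ uploads are needed. ∎
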